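# Borrowed Memory vs. Misplaced Trust: Bounded Learners in Groups and in Isolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which limitations of an individual learner a group can make good. Our learners face a multi-armed bandit problem, and they are finite automata who see only their neighbors' latest actions and payoffs. To find optimal actions in isolation, such a learner needs both memory and a clock. We show that one strategy without memory succeeds in every connected network of two or more agents. A second strategy, with neither memory nor clock, succeeds in every infinite connected network, whatever its degrees. There, each agent's expected number of mistakes over all time has a bound independent of the network. No finite group can do without a clock. Finally, a group that must succeed among outsiders cannot contain even one automaton that lacks either resource.

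**Keywords:** Bandit Problems · Networks · Finite Memory · Imitation · Wisdom of Crowds

## 1 Introduction

A farmer choosing among crops, or a doctor choosing among treatments, can discover which option is best only if someone tries the options. The multi-armed bandit problem models this predicament. A minimal demand on a strategy for it is that the probability of playing an optimal action approach one.

Mayo-Wilson, Zollman, and Danks (2010) observed that this demand has four versions. One may assess a single strategy or a group of them, and one may do so with or without other learners present. They showed that familiar strategies pass some of these tests and fail others. Their results, however, concern particular strategies. With finitely many actions, an agent who can keep running averages can pass all four tests by experimenting suitably and ignoring her neighbors. She has no need of a group.

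The situation differs when rationality is bounded in the sense of Robbins (1956), so that only finitely many things can be remembered. Cover (1968) showed that finite memory suffices for an isolated learner who also has a clock. Cover and Hellman (1970) showed that it does not suffice without one. Koplowitz (1975) showed, for hypothesis testing, that even a learner with a clock must remember more than her current answer. Such learners might really need one another.

It has long been suggested that imitation lets a population remember what its members cannot. Ellison and Fudenberg (1995) and Schlag (1998) establish this for randomly mixing populations, and Chatterjee and Xu (2004) study the infinite line. Celis, Krafft, and Vishnoi (2017) and Lazarsfeld and Alistarh (2023) give finite-population guarantees for complete networks. Su, Zubeldia, and Lynch (2019) prove learning with high probability in large networks that are regular or doubly stochastic. Li et al. (2022) treat general finite networks, but their agents know their neighbors' degrees and relay messages through the network between plays. The obstacle in general networks is that a few prominent agents can lead everyone astray, as happens in the models of Bala and Goyal (1998) and Golub and Jackson (2010).

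This leaves a basic question open: what can a group of bounded learners achieve that no bounded individual can, and under which of the four tests? We answer it completely for the two resources just mentioned. One neighbor can take the place of memory, and an infinite crowd can take the place of both memory and clock. Neither substitution requires messages, diversity, or any assumption on the network beyond connectedness. Yet neither can be made safe against a single outsider.

Section 2 describes the model, four types of bounded strategy, and two new strategies. Section 3 states and explains the results. Section 4 discusses their significance and limits. Proofs follow the references.

## 2 The model of learning

We use the model of Mayo-Wilson et al. (2010), with finitely many actions and bounded payoffs. A *network* $G$ is an undirected graph on $N$ agents, where $N$ is finite or countably infinite. Agent $g$ has a finite number $d_g$ of neighbors, not counting herself. The degrees $d_g$ need not be bounded.

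A *learning problem* $\langle\Omega,A,O,p\rangle$ has a set $\Omega$ of states of the world, a set $A$ of $K\ge2$ actions, and a countable set $O\subseteq[0,1]$ of outcomes. At stages $n=0,1,2,\dots$, the agents simultaneously choose actions. In state $\omega$, each play of $a$ independently yields outcome $o$ with probability $p(o|a,\omega)$. An agent sees her own and her neighbors' actions and outcomes, and nothing else. A *strategy* maps what she has seen to a distribution over actions.

Given $\omega$, write $\mu_a$ for the mean outcome of $a$, $\mu^*$ for the largest mean, and $A_\omega$ for the set of optimal actions. We consider only states in which some action is suboptimal, and we set
$$\Delta=\mu^*-\max_{a\notin A_\omega}\mu_a .$$
A *mistake* is a play of a suboptimal action. Let $e_n(g)$ be the probability that $g$ makes a mistake at stage $n$. Say that $g$ *converges* if $e_n(g)\to0$ in every state.

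Our positive results hold in all such problems. For negative results, say a problem is *noisy* if $O$ is finite, $p(o|a,\omega)$ is always positive, and there are states $\omega_1,\omega_2$ with $A_{\omega_1}\cap A_{\omega_2}=\emptyset$. Every problem with outcomes $0$ and $1$ that Mayo-Wilson et al. call difficult is noisy.

### 2.1 Four Types of Bounded Strategies

An *automaton* is a strategy with a finite set $\Sigma$ of internal states, each of which prescribes an action. The initial state may be random. The distribution of the next state depends only on the present state, on the actions and outcomes seen at the present stage, and on the stage number.

An automaton is *memoryless* if its state is simply its present action. It is *clockless* if its transitions do not depend on the stage number. Imposing neither, one, or both restrictions gives four types of strategy. The restrictions concern what an agent carries from one stage to the next, and they do not limit calculation within a stage. Our negative results allow an automaton to tell its neighbors apart, whereas the strategies we construct treat all neighbors alike.

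### 2.2 Two Strategies Without Memory

**Panel Imitation (PI):** At stage $0$ the agent picks an action uniformly. Thereafter, suppose she has $d\ge1$ neighbors and has just obtained outcome $o$. Let $J=\lfloor d^{1/3}\rfloor$, and call an action *common* if at least $J^2$ of her neighbors have just played it.

1. She draws $J$ *nominees* independently. With probability $(2-o)/4$, a nominee is the action of a uniformly chosen neighbor. Otherwise it is her own action.
2. She tosses a coin that lands heads with probability $1/J$. If it lands heads, or if the first nominee is not common, she plays the first nominee.
3. Otherwise she holds a *contest* among the common nominees, counted with multiplicity. Each receives a panel of $J$ neighbors who played it. The panels are disjoint and are chosen at random without regard to outcomes. Each panel member independently scores a point with probability equal to her outcome. The agent plays the nominee whose panel scores highest, breaking ties uniformly.

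PI is memoryless and clockless. An agent with fewer than eight neighbors just copies one at random, with a probability that falls as her payoff rises. An agent with no neighbors repeats her action.

**Trial and Imitation (TI):** Time is divided into rounds $j=2,3,\dots$, and each round contains one *epoch* for each action $a$. Put $q_j=j^{-1/2}$ and $\ell_j=\lceil\sqrt{\log j}\,\rceil$. The epoch for $a$ has three parts.

1. For one step, the agent switches to $a$ with probability $q_j$ and otherwise keeps her action.
2. For $\ell_j$ steps, an agent is *on trial* if she plays $a$ and has neighbors, none of whom plays $a$. An agent on trial keeps $a$ with probability equal to her outcome and otherwise copies a uniformly chosen neighbor. Any other agent keeps her action.
3. For $2^j$ steps, the agent follows the updating rule of PI.

TI uses a clock but is memoryless. An agent on trial does not remember which action she abandoned, but her neighbors are still playing it.

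## 3 Individual versus Group Resources

We first recall the four criteria of Mayo-Wilson et al.

**Definition 1.** A strategy is *isolation consistent* (IC) if an isolated agent who uses it converges. It is *universally consistent* (UC) if an agent who uses it converges in every network, whatever strategies the others use.

**Definition 2.** Let $M$ be a finite or infinite sequence of strategies. $M$ is *group isolation consistent* (GIC) if every agent converges in every connected network whose agents use exactly the strategies in $M$. $M$ is *group universally consistent* (GUC) if every member of such a connected group converges even when the group is part of a larger network whose other agents, the *outsiders*, use arbitrary strategies.

Our main result says exactly when each criterion can be met.

**Theorem 1.** In every noisy problem with two actions, the following table shows which criteria can be met by automata of each type.

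| Resources | IC or UC | GIC | GUC |
|---|---|---|---|
| Memory and clock | Yes | Groups of every size | Groups of every size |
| Clock only | No | Exactly when $N\ge2$ | Never |
| Memory only | No | Exactly when $N=\infty$ | Never |
| Neither | No | Exactly when $N=\infty$ | Never |

The positive entries hold in every learning problem, with all members using one strategy that depends only on $A$. The negative entries in the last two rows hold in every noisy problem.

The first row, the first column, and the failure of finite clockless groups are versions of the classical results cited in the introduction. The remaining entries follow from Theorems 2, 4, and 5. We begin with the agents who have the least.

**Theorem 2.** For every integer $k\ge1$ there is a constant $c_k$ with the following property. Let all agents of a connected network use PI, and let $m=\min\{n,N\}$. If $m\ge(K/\Delta)^{c_k}$, then every agent $g$ satisfies
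$$e_n(g)\le m^{-k}.$$

The bound mentions no feature of the network except its size. Summing it over $n$ gives more than convergence.

**Corollary 1.** There is an absolute constant $c$ such that, in every infinite connected network of PI learners, each agent's expected number of mistakes over all time is at most $(K/\Delta)^c$. In particular, each agent almost surely makes only finitely many mistakes.

To see why Theorem 2 holds, trace an agent's action backward through the agents from whom it was copied. The result is roughly a random walk. If the walk spreads over many agents, then no one's luck matters much, and the slight tendency to abandon inferior actions prevails. If it does not spread, it must concentrate on *hubs*, agents who are watched closely by many neighbors. When a hub plays an action, so many neighbors copy it that she receives a large sample of its outcomes. Thus the agents who could mislead the crowd are precisely those who can run reliable contests.

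The usual imitation rules do not exploit this, and they fail. With two actions, call a memoryless, clockless strategy a *sampling rule* if it has the following form. It begins with each action with positive probability, and at each stage it consults only a fixed number $r$ of neighbors, drawn uniformly with replacement. It keeps its action whenever all those consulted play that action. It switches with positive probability, averaged over outcomes, whenever all of them play the other. Schlag's proportional imitation is an example.

**Theorem 3.** In every noisy problem with two actions, and for every sampling rule, there is an infinite tree in which all agents use the rule and some agent fails to converge.

A finite group of PI learners has a small chance of agreeing on an inferior action forever. A clock removes this danger, even for a pair.

**Theorem 4.** In every connected network with $2\le N\le\infty$, if all agents use TI, then all converge. This is so whatever their initial actions.

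So TI escapes even from unanimous error. Testing an action by ever longer runs of success is Cover's (1968) idea. Drakopoulos, Ozdaglar, and Tsitsiklis (2013) use a related idea to show that agents who act in sequence can learn by observing two predecessors. In TI, the record of a test is kept in the disagreement between neighbors.

Both of our strategies depend on the neighbors' cooperation. One might hope that a better design would not, since Mayo-Wilson et al. exhibit GUC groups with no IC member. The next result excludes this.

**Theorem 5.** In a noisy problem, no GUC sequence contains a clockless automaton. If there are two actions, no GUC sequence contains a memoryless automaton. Both claims hold whatever the number and abilities of the other members, and one outsider suffices to cause failure.

The bounded member may find herself between her teammates and an outsider, without knowing which is which. We show that the outsider can make her err persistently in one state of the world or the other.

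Should agents who can afford a UC strategy therefore adopt one? Doing so has a cost.

**Theorem 6.** Let $O=\{0,1\}$, and let $\Omega$ consist of all assignments of success probabilities in $(0,1)$. If $g$ uses a UC strategy, then in every network, whatever the others do, $g$ and her neighbors almost surely make infinitely many mistakes between them.

Hence no community that contains a UC learner, however sophisticated its members, can match the performance in Corollary 1.

## 4 Discussion

Mayo-Wilson et al. showed that individual and group criteria disagree about particular strategies. Theorem 1 shows that they also disagree about which kinds of agent can learn at all. It further separates the two group criteria. A group that may trust its surroundings can dispense with the resources that individual learning requires. A group that may not trust them can divide its labor, but every automaton in it must have the resources to learn alone.

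The results also qualify the lesson that prominent agents undermine the wisdom of crowds. For sampling rules they do. But when observation is mutual and outcomes are visible, prominence brings with it enough evidence to offset the danger.

Several limits should be noted. We assume finitely many actions and bounded outcomes, which is narrower than the original model. Our constants are large, and TI converges slowly. The negative results for memoryless automata with a clock are proved only for two actions. Finally, the proof of Theorem 2 relies on mutual observation, and it does not address directed networks.

## References

[1] Bala, V. and Goyal, S. (1998) "Learning from Neighbours." *Review of Economic Studies* 65: 595–621.

[2] Celis, L. E., Krafft, P., and Vishnoi, N. (2017) "A Distributed Learning Dynamics in Social Groups." *Proceedings of PODC*. arXiv:1705.03414.

[3] Chatterjee, K. and Xu, S. (2004) "Technology Diffusion by Learning from Neighbours." *Advances in Applied Probability* 36: 355–376.

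[4] Cover, T. (1968) "A Note on the Two-Armed Bandit Problem with Finite Memory." *Information and Control* 12: 371–377.

[5] Cover, T. and Hellman, M. (1970) "The Two-Armed-Bandit Problem with Time-Invariant Finite Memory." *IEEE Transactions on Information Theory* 16: 185–195.

[6] Drakopoulos, K., Ozdaglar, A., and Tsitsiklis, J. (2013) "On Learning with Finite Memory." *IEEE Transactions on Information Theory* 59. arXiv:1209.1122.

[7] Ellison, G. and Fudenberg, D. (1995) "Word-of-Mouth Communication and Social Learning." *Quarterly Journal of Economics* 110: 93–125.

[8] Feige, U. and Shamir, A. (1992) "Multi-Oracle Interactive Protocols with Constant Space Verifiers." *Journal of Computer and System Sciences* 44: 259–271.

[9] Golub, B. and Jackson, M. (2010) "Naïve Learning in Social Networks and the Wisdom of Crowds." *American Economic Journal: Microeconomics* 2: 112–149.

[10] Koplowitz, J. (1975) "Necessary and Sufficient Memory Size for m-Hypothesis Testing." *IEEE Transactions on Information Theory* 21: 44–46.

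[11] Lai, T. L. and Robbins, H. (1985) "Asymptotically Efficient Adaptive Allocation Rules." *Advances in Applied Mathematics* 6: 4–22.

[12] Lazarsfeld, J. and Alistarh, D. (2023) "Simple Opinion Dynamics for No-Regret Learning." arXiv:2306.08670.

[13] Li, F., Yuan, X., Wang, L., Yang, H., Yu, D., Lyu, W., and Cheng, X. (2022) "Collaborative Learning in General Graphs with Limited Memorization: Complexity, Learnability, and Reliability." arXiv:2201.12482.

[14] Lyons, R. and Oveis Gharan, S. (2018) "Sharp Bounds on Random Walk Eigenvalues via Spectral Embedding." *International Mathematics Research Notices*.

[15] Mayo-Wilson, C., Zollman, K., and Danks, D. (2010) "Wisdom of the Crowds vs. Groupthink: Learning in Groups and in Isolation." Technical Report CMU-PHIL-188, Carnegie Mellon University.

[16] McDiarmid, C. (1998) "Concentration." In *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer.

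[17] Reif, J. (1984) "The Complexity of Two-Player Games of Incomplete Information." *Journal of Computer and System Sciences* 29: 274–301.

[18] Robbins, H. (1956) "A Sequential Decision Problem with a Finite Memory." *Proceedings of the National Academy of Sciences* 42: 920–923.

[19] Schlag, K. (1998) "Why Imitate, and If So, How?" *Journal of Economic Theory* 78: 130–156.

[20] Su, L., Zubeldia, M., and Lynch, N. (2019) "Collaboratively Learning the Best Option on Graphs, Using Bounded Local Memory." *Proceedings of the ACM on Measurement and Analysis of Computing Systems*. arXiv:1811.03968.

## 5 Formal Definitions and Basic Lemmas

### 5.1 Notational Conventions

We regard the agents' private coins, and an outcome for each agent, stage, and action, as drawn independently in advance. Let $\mathcal F_n$ record everything that has happened up to and including the choice of the stage-$n$ actions, but not their outcomes.

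Let $\eta_n(h)$ be $1$ if $h$ plays an optimal action at stage $n$, and $0$ otherwise. Let $b_n(h)$ be the fraction of $h$'s neighbors $v$ with $\eta_n(v)\ne\eta_n(h)$. Under PI, let $\tilde\eta_{n+1}(h)$ indicate that $h$'s first nominee for stage $n+1$ is optimal. An *upset* is a contest that has an optimal contestant and a suboptimal winner.

For a connected network with $N\ge2$, let $Q(h,v)=1/d_h$ for each neighbor $v$ of $h$, and $Q(h,v)=0$ otherwise. Define
$$\kappa=\Delta/8,\qquad \rho=\frac{2-\mu^*}{4}+\kappa\in\Big[\frac14,\frac12\Big],\qquad P=(1-\rho)I+\rho Q .$$
*The walk* is the Markov chain $X$ with transition matrix $P$. It is independent of the learning process, and $\mathbf P_g$ denotes its law when started at $g$. For a measure $\pi$ and a function $f$ on agents, write $\pi f=\sum_h\pi(h)f(h)$, and write $|\pi|$ for total mass.

We use three standard inequalities (see McDiarmid, 1998).

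- **Azuma–Hoeffding.** Let $Z_i\in[0,c_i]$ be adapted random variables. Their sum falls short of the sum of their conditional means by $x$ or more with probability at most $\exp(-2x^2/\sum c_i^2)$. The same bound holds for an excess.
- **Chernoff.** A sum of independent indicators with mean $M$ is below $M/2$ with probability at most $e^{-M/8}$.
- **Bounded differences.** If $Y$ is a function of independent variables, and changing the $v$th changes $Y$ by at most $c_v$, then $E\,e^{-\lambda(Y-EY)}\le\exp(\lambda^2\sum c_v^2/8)$.

Finally, a PI nominee can be generated so that, regardless of outcomes, it is the agent's own action with probability $1/2$ and a random neighbor's with probability $1/4$. Only the remaining quarter depends on her outcome. Since $J\le d_v$, the private coins of an agent $v$ therefore *force her to keep* her action with probability at least $1/(2d_v)$. They *force her to copy* any specified neighbor with probability at least $1/(4d_v^2)$.

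### 5.2 Basic Lemmas

**Lemma 1.** Under PI,
$$E[\eta_{n+1}(h)\mid\mathcal F_n]\ \ge\ E[\tilde\eta_{n+1}(h)\mid\mathcal F_n]\ \ge\ P\eta_n(h)+\kappa b_n(h).$$
In particular, $\sup_g e_n(g)$ is non-increasing in $n$. Given $\mathcal F_n$, an agent with parameter $J$ has an upset with probability at most $Je^{-J\Delta^2/2}$.

**Proof:** Write $b=b_n(h)$. If $\eta_n(h)=1$, then $P\eta_n(h)=1-\rho b$, and the first nominee is suboptimal with probability $(\rho-\kappa)b$. If $\eta_n(h)=0$, then $P\eta_n(h)=\rho b$, and the first nominee is optimal with probability at least $(2-\mu^*+\Delta)b/4=(\rho+\kappa)b$. This proves the second inequality.

Given the nominees, the panel scores are independent, and a panel for $a$ has a binomial $(J,\mu_a)$ score. Raising every suboptimal $\mu_a$ to $\mu^*$ can only lower the chance of an optimal winner, and it makes all contestants equally likely to win. So the chance of an optimal winner is at least the fraction of contestants that are optimal. The nominees are exchangeable. Hence, given their multiset and given that the first is common, this fraction is also the probability that the first is optimal. This proves the first inequality.

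An upset requires the average score of some panel to miss its mean by at least $\Delta/2$, downward for an optimal panel or upward for a suboptimal one. Apply Azuma–Hoeffding to each of at most $J$ panels. ∎

Part (a) of the next lemma is a known type of estimate (see Lyons and Oveis Gharan, 2018). We include its short proof.

**Lemma 2.** There is an absolute constant $C$ such that, for all agents $g,h$ and all $i\ge2$:

(a) $P^i(g,h)\le Cd_h(N^{-1}+i^{-1/2})$.

(b) $P^i(g,h)\le Q^2(h,h)+Ci^{-1/2}$.

(c) For any set of agents, the walk from $g$ first visits it at time $i$ with probability at most $Ci^{-1/2}$.

**Proof:** (a) Use the inner product $\langle u,u'\rangle=\sum_xd_xu(x)u'(x)$. Then $P$ is self-adjoint with spectrum in $[0,1]$. Put $u_i(x)=P^i(g,x)/d_x$ and $r_i=\langle u_i,u_i\rangle$, so that $u_{i+1}=Pu_i$ and $r_i$ is non-increasing.

Since $\sum_xd_xu_i(x)=1$, we have $\max u_i\ge r_i$, and fewer than $2/r_i$ agents have $u_i>r_i/2$. If $r_i\ge2/N$, there is therefore a path of at most $2/r_i$ edges along which $u_i$ falls by at least $r_i/2$. By Cauchy–Schwarz,
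$$r_i-r_{i+1}\ge\langle u_i,(I-P)u_i\rangle=\rho\sum_{\text{edges }xy}(u_i(x)-u_i(y))^2\ge r_i^3/32 .$$
So $r_{i+1}^{-2}\ge r_i^{-2}+1/16$ as long as $r_i\ge2/N$. It follows that $r_i\le\max\{2/N,4/\sqrt i\}$.

Now $P^i(g,h)/d_h$ is the inner product of $u_{\lfloor i/2\rfloor}$ with the corresponding function for $h$ at time $\lceil i/2\rceil$. Cauchy–Schwarz gives (a).

(b) Let $f_j$ be the probability that the $Q$-chain from $g$ first visits $h$ at step $j\ge0$. We have $Q(h,h)=0$, and the spectral theorem gives $Q^l(h,h)\le Q^2(h,h)$ for $l\ge2$. Decomposing at the first visit yields $Q^j(g,h)\le f_j+Q^2(h,h)$. The walk at time $i$ is the $Q$-chain after a binomial $(i,\rho)$ number of steps. Each value of this number has probability at most $Ci^{-1/2}$, and $\sum_j f_j\le1$.

(c) Condition on the path of the $Q$-chain, and suppose it first enters the set at step $j\ge1$. The walk makes its $j$th move at time $i$ with probability $\rho\Pr(\mathrm{Bin}(i-1,\rho)=j-1)\le Ci^{-1/2}$. ∎

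## 6 Appendix - Proofs of Major Lemmas

### 6.1 Panel Imitation

We prove Theorem 2 for more general initial conditions. Say that the stage-$0$ actions are *$\phi$-seeded* if there are an optimal action $a^*$ and independent events in $\mathcal F_0$, one per agent and each of probability at least $\phi$, on which that agent plays $a^*$. An agent whose event occurs is a *seed*.

**Proposition 1.** For every integer $k\ge1$ there is a constant $c$ with the following property. If the agents of a connected network follow PI from a $\phi$-seeded start, and $m=\min\{n,N\}\ge(K/(\phi\Delta))^c$, then $e_n(g)\le m^{-k}$ for all $g$.

Fix integers $L\ge1$ and $t\le N$, and put
$$T=t^3,\qquad\sigma=t^{-1/18},\qquad\epsilon=\sigma^{1/(2L+4)},\qquad\theta=t^{4-L/10}.$$
Throughout this subsection, $t$ is at least a sufficiently high power of $K/(\phi\Delta)$, with exponent depending only on $L$. Each use of this assumption requires only that a positive power of $t$, depending on $L$, exceed a polynomial in $K$, $1/\phi$, $1/\Delta$, and $\log t$.

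Call $h$ a *hub* if $d_h\ge t^{1/3}$ and $Q^2(h,h)\ge\epsilon/2$. Let $\tau$ be the time of the walk's first visit to a hub. By Lemma 2, for all $g$ and all $i\ge t$,
$$P^i(g,h)\le\epsilon\ \text{ if $h$ is not a hub},\qquad\qquad \mathbf P_g(\tau=i)\le\epsilon.\tag{1}$$
A hub $h$ is *supplied* at stage $n$ if some one optimal action is played at that stage by at least $\sigma d_h$ of her neighbors.

**Lemma 3.** Let $h$ be a hub.

(a) If $h$ is supplied at stage $n$, then $E[\eta_{n+1}(h)\mid\mathcal F_n]\ge1/8$.

(b) With probability at least $1-\theta$, $h$ is supplied at all stages $0,\dots,T$.

**Proof:** Write $d=d_h$. Then $J\ge t^{1/9}/2$ and $J^2\le\sigma d$, so any action played by $\sigma d$ neighbors is common.

Say that $h$ *clings* at stage $n$ if her first nominee for stage $n+1$ is not taken from a neighbor and is not common. In that case she repeats her action. Say that she *slips* at stage $n$ if she is supplied, does not cling, and makes a mistake at stage $n+1$. A slip requires one of four events:

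- Her coin lands heads, which has probability $1/J$.
- Her first nominee is taken from a neighbor and is not common, which has probability at most $KJ^2/d\le K/J$.
- The action that supplies her is never nominated, which has probability at most $e^{-J\sigma/4}$.
- There is an upset.

Since $J\sigma\ge\sqrt{J/2}$, Lemma 1 gives
$$\Pr(h\text{ slips at }n\mid\mathcal F_n)\le (K+2)/J\le t^{-1/10}/4.\tag{2}$$
She clings with conditional probability at most $3/4$, and so (a) follows.

For (b), call a neighbor of degree at most $4/\epsilon$ a *follower*. The quantity $Q^2(h,h)$ is the average of $1/d_v$ over the neighbors $v$ of $h$. It is at least $\epsilon/2$, so there are at least $\epsilon d/4$ followers.

A follower *echoes* stage $n\ge0$ if her coins force her to copy $h$'s stage-$n$ action and then to keep it for $2L$ further steps. She then plays that action at stages $n+1,\dots,n+2L+1$. She echoes stage $-1$ if she is a seed and her coins force her to keep $a^*$ for $2L$ steps.

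For fixed $n\ge-1$, followers echo independently, each with probability at least $(\epsilon/8)^{2L+2}$. The expected number of echoes is thus at least $d(\epsilon/8)^{2L+3}\ge8\sigma d$. By Chernoff, there are fewer than $\sigma d$ with probability at most $e^{-\sigma d}$.

Consider the event that (i) every stage from $-1$ to $T+2L$ has at least $\sigma d$ echoes, and (ii) no block of $2L$ consecutive stages starting in $[0,T]$ contains $L$ slips. By (2), this event fails with probability at most
$$(T+2L+2)e^{-\sigma d}+(T+1)\,4^L\,(t^{-1/10}/4)^L\le\theta .$$

Suppose that it holds. Let $n<T$ be either $-1$ or a stage at which $h$ plays optimally. By (i), $h$ is supplied at stages $n+1,\dots,n+2L+1$. We claim that she plays optimally at one of the stages $n+2,\dots,n+2L+1$.

If not, she clings or slips at each of the $2L$ stages $n+1,\dots,n+2L$. She cannot cling at two consecutive stages, because by (i) the action she repeats is common one stage later. So she slips at least $L$ times, contrary to (ii). This proves the claim, and (b) follows by induction from $n=-1$. ∎

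Next we show that optimal actions remain within reach of every agent. Let $H_s(g)$ be the $\mathbf P_g$-probability that the walk visits the set $\{h:\eta_s(h)=1\}$ by time $t+1$. Thus $H_s(g)$ is a function of the stage-$s$ actions.

**Lemma 4.** For every $g$ and every $s\le T$, $\ \Pr(H_s(g)<\sigma/16)\le t\theta$.

**Proof:** Suppose first that $\mathbf P_g(\tau\le t)\ge1/2$. By Lemma 3(b), the quantity $\mathbf P_g(\tau\le t,\ X_\tau\text{ is not supplied at }s)$ has expectation at most $\theta$. So it is at most $1/4$, except with probability $4\theta$. From a supplied hub, the walk steps to an agent who plays optimally with probability at least $\sigma/4$. Hence $H_s(g)\ge\sigma/16$, except with probability $4\theta$.

Suppose instead that $\mathbf P_g(\tau>t)>1/2$. Define finitely supported measures
$$\pi_n(h)=\mathbf P_g(X_{t+s-n}=h,\ \tau>t+s-n)\qquad(0\le n\le s),$$
$$\nu_n(h)=\mathbf P_g(X_{t+s-n}=h,\ \tau=t+s-n)\qquad(0\le n<s),$$
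and let $\nu_s=0$. Then $\pi_{n+1}P=\pi_n+\nu_n$ for $n<s$. By (1), every entry of $\pi_n+\nu_n$ is at most $\epsilon$, and $|\nu_n|\le\epsilon$. Moreover,
$$|\pi_0+\nu_0|+\sum_{n\ge1}|\nu_n|=|\pi_s|\in(1/2,1].\tag{3}$$
We have $H_s(g)\ge\pi_s\eta_s$, and telescoping gives
$$\pi_s\eta_s=(\pi_0+\nu_0)\eta_0+\sum_{n\ge1}\nu_n\eta_n+\sum_{n<s}\pi_{n+1}(\eta_{n+1}-P\eta_n).\tag{4}$$
Let $\gamma=\phi/200$. We bound the three terms of (4) in turn.

*The first term.* Apply Azuma–Hoeffding to the independent seed events. Except with probability $e^{-2\gamma^2/\epsilon}$, the term is at least $\phi|\pi_0+\nu_0|-\gamma$.

*The second term.* We have $\sum|\nu_n|^2\le\epsilon$. So, except with probability $e^{-2\gamma^2/\epsilon}$, the term is at least $\sum_{n\ge1}E[\nu_n\eta_n\mid\mathcal F_{n-1}]-\gamma$. By Lemma 3(a), this sum of conditional means is at least
$$\tfrac18\sum_{n\ge1}|\nu_n|-\sum_{n\ge1}\nu_n\{h:h\text{ is not supplied at }n-1\}.$$
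The subtracted sum has expectation at most $\theta$. Hence, except with further probability $\theta/\gamma$, the second term is at least $\frac18\sum_{n\ge1}|\nu_n|-2\gamma$.

*The third term.* Put $D=\epsilon^{-1/4}$ and $\lambda=\kappa D$. Fix $n$, write $\pi=\pi_{n+1}$, and condition on $\mathcal F_n$. Define
$$Y_n=\sum_{d_h\le D}\pi(h)(\eta_{n+1}-P\eta_n)(h),\qquad \tilde Y_n=\sum_{d_h>D}\pi(h)(\tilde\eta_{n+1}-P\eta_n)(h).$$

A PI learner plays only an action that she or a neighbor has just played. So terms with $b_n(h)=0$ vanish. Let $U$ be the set of agents with $d_h\le D$ and $b_n(h)>0$. On $U$ we have $b_n\ge1/D$, so Lemma 1 gives $E[Y_n\mid\mathcal F_n]\ge\kappa\pi(U)/D$.

Changing the outcome and coins of one agent $v$ changes $Y_n$ by at most
$$c_v=\pi\{h\in U:h=v\text{ or $h$ is a neighbor of }v\}.$$
Each such $h$ has $P(h,v)\ge1/(4D)$, so $c_v\le4D\,(\pi P)(v)\le4D\epsilon$. Also $\sum_vc_v\le2D\pi(U)$. By bounded differences,
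$$E[e^{-\lambda Y_n}\mid\mathcal F_n]\le\exp\big(-\lambda\kappa\pi(U)/D+\lambda^2D^2\epsilon\,\pi(U)\big)=1.$$

The summands of $\tilde Y_n$ are conditionally independent, since each depends only on one agent's outcome and coins. The variable $Z=(\tilde\eta_{n+1}-P\eta_n)(h)$ has mean at least $\kappa b_n(h)$, has variance at most $b_n(h)$, and lies within $1$ of its mean. For $u=\lambda\pi(h)\le\kappa$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$E[e^{-uZ}\mid\mathcal F_n]\le e^{(u^2-u\kappa)b_n(h)}\le1 .$$
Thus $E[e^{-\lambda\tilde Y_n}\mid\mathcal F_n]\le1$ as well. Iterating over $n$ and applying Markov's inequality, we find that each of $\sum_nY_n$ and $\sum_n\tilde Y_n$ is at least $-\gamma$, except with probability $e^{-\lambda\gamma}$.

Finally, $\eta_{n+1}(h)\ge\tilde\eta_{n+1}(h)$ unless $h$ has an upset. Summed over $n$, the $\pi_{n+1}$-weight of upsets at agents of degree above $D$ has expectation at most
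$$T\max_{J\ge\lfloor D^{1/3}\rfloor}Je^{-J\Delta^2/2}\le\theta .$$
So this weight is at most $\gamma$, except with probability $\theta/\gamma$. The third term is then at least $-3\gamma$.

The exceptional probabilities total at most $2e^{-2\gamma^2/\epsilon}+2e^{-\lambda\gamma}+2\theta/\gamma\le t\theta$. Outside the exceptional events, (3) and (4) give
$$H_s(g)\ge\phi/16-6\gamma\ge\phi/32\ge\sigma/16. \qquad ∎$$

**Proof of Proposition 1:** Fix $g$. Let $\beta=\kappa\sigma/(192t)$, so that $\beta\ge t^{-2}$. Define the probability measure
$$w=\sum_{i\ge0}\beta(1-\beta)^iP^i(g,\cdot).$$
It satisfies $w(g)\ge\beta$ and $wP\le w/(1-\beta)$. Let $V_n=\sum_hw(h)e_n(h)$.

A walk that starts where $\eta_n=0$ and reaches an agent with $\eta_n=1$ must cross an edge on which $\eta_n$ changes. Hence $(1-\eta_n)H_n\le\sum_{i=0}^tP^ib_n$ pointwise, and
$$w\big((1-\eta_n)H_n\big)\le(t+1)(1-\beta)^{-t}\,wb_n\le4t\,wb_n .$$
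For $n\le T$, Lemma 4 shows that the left side has expectation at least $(\sigma/16)(V_n-t\theta)$. Therefore $\kappa E[wb_n]\ge3\beta(V_n-t\theta)$. By Lemma 1,
$$V_{n+1}\le(1+2\beta)V_n-\kappa E[wb_n]\le(1-\beta)V_n+3\beta t\theta .$$
So $V_T\le e^{-t}+3t\theta$, and $e_T(g)\le V_T/\beta\le t^{8-L/10}$. This holds for all $g$, and by Lemma 1 it persists after stage $T$.

Now take $L=80+40k$ and $t=\lfloor m^{1/3}\rfloor\ge m^{1/4}$. Then $t\le N$ and $T\le n$, so $e_n(g)\le t^{-4k}\le m^{-k}$. ∎

### 6.2 Outsiders

Fix a noisy problem and a group with at least two members, one of whom is $g$. Give $g$ two neighbors, $u$ and $v$. In the network $S_1$, the other members form a path beginning at $u$, and $v$ is an outsider adjacent only to $g$. In $S_2$, they form a path beginning at $v$, and $u$ is the outsider. If the group is GUC, then:

$(\dagger)$ For $i=1,2$, in network $S_i$ and state $\omega_i$, we have $e_n(g)\to0$ whatever strategy the outsider uses.

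Call a finite history *possible* if it has positive probability. In a noisy problem, this does not depend on the state of the world.

The arrangement resembles a finite verifier between two competing provers (Feige and Shamir, 1992). The next proof uses the sets of possible states introduced by Reif (1984).

**Proposition 2.** If $g$ is a clockless automaton, then $(\dagger)$ is false.

**Proof:** Assume $(\dagger)$, and let $s_n$ be $g$'s internal state. The *view* at stage $n$ is the record of the actions and outcomes of $g$ and $v$ before that stage. Let $B_n\subseteq\Sigma$ be the set of states that $g$ could occupy at stage $n$, given the view, under some sequence of actions and outcomes of $u$. Then $s_n\in B_n$ almost surely. Also, $B_{n+1}$ is a fixed function of $B_n$ and the newest entries of the view.

Consider $S_2$ with $u$ choosing uniformly at random. Let $W$ be the set of pairs $(B,y)$ such that, at some stage $n$, it is possible that $B_n=B$ and $v$ plays $y$. We need the following fact.

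$(*)$ If $(B,y)\in W$ and $s\in B$, then at some stage it is possible that $(s_n,B_n)=(s,B)$ and $v$ plays $y$.

To see this, take a history that witnesses $(B,y)\in W$. Replace $g$'s internal states and $u$'s record by ones that fit the same view and lead to $s$. The teammates see no difference, so every factor in the probability of the history remains positive.

Call $(s,B)$ *live* if $s\in B$ and $(B,y)\in W$ for some $y$. The initial pair is live. By $(*)$, if the present pair is live and $v$ plays some $y$ with $(B,y)\in W$, then the next pair is live whatever $u$ does.

So the following strategy $v^*$ is available to the outsider in $S_1$: choose uniformly among the actions $y$ with $(B_n,y)\in W$. Under $v^*$, the pair $(s_n,B_n)$ is a finite, time-homogeneous Markov chain controlled by $u$'s actions.

A *plan* is a deterministic rule that gives $u$'s actions, from some stage onward, as a function of the subsequent actions and outcomes of $u$ and $g$. A plan *holds* a live pair for $l$ stages if, starting from that pair against $v^*$, agent $g$ plays within $A_{\omega_1}$ for $l$ stages with probability one. This property does not depend on the state of the world.

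Suppose that, for some $l$, no plan holds any live pair for $l$ stages. There are finitely many pairs and finitely many $l$-stage plans. So there is $c>0$ such that, in $\omega_1$, from every live pair and under every plan, $g$ makes a mistake within $l$ stages with probability at least $c$.

In $S_1$, condition on $\mathcal F_n$, on all the teammates' coins, and on the outcomes drawn for all teammates other than $u$. Then $u$ follows a plan from stage $n$. Hence $\sum_{i<l}e_{n+i}(g)\ge c$ for all $n$, contrary to $(\dagger)$.

Thus, for every $l$, some live pair can be held for $l$ stages. Since there are finitely many pairs, König's lemma provides one pair $(s,B)$ and one plan that holds it forever.

By $(*)$, this pair is possible at some stage $n$ in $S_2$. Let the outsider $u$ choose uniformly before stage $n$ and follow the plan thereafter. Every history possible under this strategy is possible under uniform choice. So the teammate $v$ only ever plays actions that $v^*$ might play. Hence, once the pair occurs at stage $n$, $g$ remains within $A_{\omega_1}$ forever. This has positive probability in $\omega_2$, contrary to $(\dagger)$. ∎

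**Proposition 3.** If there are two actions and $g$ is a memoryless automaton, then $(\dagger)$ is false.

**Proof:** Assume $(\dagger)$. Name the actions so that $i$ is optimal in $\omega_i$, and let $a_n$ be $g$'s action at stage $n$.

Suppose that $u$ and $v$ play $x$ and $y$ at stage $n$. Let $\alpha_n(x,y)$ be the probability that $g$ moves from $1$ to $2$, maximized over the outcomes of the three agents. Define $\beta_n(x,y)$ likewise for a move from $2$ to $1$. Since the problem is noisy, there is $c_0>0$ such that, in both states, the actual probability of each move lies between $c_0$ times this maximum and the maximum itself. Set
$$\alpha_n=\min_x\max_y\alpha_n(x,y),\qquad\beta_n=\min_y\max_x\beta_n(x,y),$$
and let $x_n$ and $y_n$ attain the two minima.

In $S_1$ and $\omega_1$, let the outsider $v$ play $y_n$ at stage $n$ if $a_{n-1}=2$, and toss a fair coin otherwise. Then
$$\Pr(a_{n+1}=2)\ge\Pr(a_{n-1}=a_n=1)\,c_0\alpha_n/2 .$$
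By $(\dagger)$, it follows that $\alpha_n\to0$. The symmetric outsider in $S_2$ and $\omega_2$ shows that $\beta_n\to0$.

Let $z_n=\Pr(a_{n-1}=a_n=2)$ in $S_1$. Distinguishing the two values of $a_n$ gives
$$z_{n+2}\ge z_{n+1}(1-\beta_{n+1})+\Pr(a_{n-1}=a_n=1)\cdot\frac{c_0\alpha_n}2\cdot\frac{1-\beta_{n+1}}2 .$$
The last factor arises because, when $a_n=1$, the outsider's next coin selects $y_{n+1}$ with probability $1/2$. So, with $c=c_0/8$ and $n$ large,
$$z_{n+2}-z_{n+1}\ge c\alpha_n-z_{n+1}\beta_{n+1}.$$
Symmetrically, $z'_n=\Pr(a_{n-1}=a_n=1)$ in $S_2$ satisfies
$$z'_{n+2}-z'_{n+1}\ge c\beta_n-z'_{n+1}\alpha_{n+1}.$$
By $(\dagger)$, both $z_n$ and $z'_n$ tend to zero, so they are eventually below $c/2$. Adding the two inequalities then shows that
$$R_n=z_{n+1}+z'_{n+1}+\tfrac c2(\alpha_n+\beta_n)$$
is eventually non-decreasing. But $R_n$ is non-negative and tends to zero. Hence $\alpha_n=\beta_n=0$ for all $n$ from some $n_0$ onward. From that stage, $v$ can keep $g$ at action $2$ forever by playing the actions $y_n$. Likewise, $u$ can keep her at action $1$ by playing the actions $x_n$.

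Now attach a copy of the teammates' path at both $u$ and $v$. Take any possible history of this third network up to $g$'s action at stage $n_0$. Its restrictions are possible in both $S_1$ and $S_2$ when the outsider tosses coins. If $a_{n_0}=2$ in this history, let the outsider in $S_1$ toss coins before stage $n_0$ and play $y_n$ thereafter. Then $g$ plays $2$ from stage $n_0$ onward with positive probability. If $a_{n_0}=1$, argue symmetrically in $S_2$. Either way, $(\dagger)$ fails. ∎

## 7 Appendix - Proofs of Theorems

**Proof of Theorem 1:** The positive entries in the last three rows follow from Theorems 2 and 4. The negative entries for IC, UC, and GUC, and for GIC with $N=1$, follow from the proof of Theorem 5.

Next consider a finite network of clockless automata in a noisy problem. Their internal states form a finite Markov chain whose possible transitions do not depend on $\omega$. Some closed communicating class is reached with positive probability, and each state in that class then occurs with positive limiting frequency. If $e_n(g)\to0$ in $\omega_1$, then $g$ plays within $A_{\omega_1}$ throughout the class. So $e_n(g)$ does not tend to zero in $\omega_2$.

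For the first row, we follow Cover. The agent ignores her neighbors, stores an incumbent action, and uses the schedule of TI. In the epoch for $a$, she begins a trial of $a$ with probability $q_j$. She passes each of its $\ell_j$ steps with probability equal to her outcome. At the first failure she returns to the incumbent. If there is no failure, $a$ becomes the incumbent. At all other times she plays the incumbent.

The probability $x_j$ of a suboptimal incumbent at the start of round $j$ satisfies
$$x_{j+1}\le\big(1-q_j(\mu^*)^{\ell_j}\big)x_j+Kq_j(\mu^*-\Delta)^{\ell_j}.$$
As in the proof of Theorem 4, $x_j\to0$. Her chance of a mistake at any stage of round $j$ is at most $x_j+Kq_j$. So the strategy is UC, and every group of its users is GUC and GIC. ∎

**Proof of Theorem 2 and Corollary 1:** The uniform start is $(1/K)$-seeded, so Proposition 1 gives the theorem. For the corollary, take $k=2$ and sum over $n$. ∎

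**Proof of Theorem 3:** Fix the state $\omega_1$, and let $b$ be the inferior action. Let $w>0$ be the probability of starting with $b$. The tree is a path $h_1,h_2,\dots$ with $N_i$ leaves attached to $h_i$.

Consider the modified process in which $h_i$ always plays $b$, and let $x_n$ be the fraction of her leaves not playing $b$. This fraction is non-increasing. It satisfies $Ex_n\le(1-\delta)^n$ for some $\delta>0$ that depends only on the rule and the problem. For large $N_i$, with probability at least $1/2$ we have both $x_0\le1-w/2$ and $\sum_nx_n\le4/\delta$. In that case $\prod_n(1-x_n)^r\ge e^{-8r/(w\delta)}$.

The real and modified processes agree as long as $h_i$ starts with $b$ and consults only leaves who play $b$. Through stage $n$, this has probability at least
$$\frac w2\,e^{-8r/(w\delta)}\Big(\frac{N_i}{N_i+2}\Big)^{rn}.$$
So there is $c>0$ such that, for any given $n$, the probability is at least $c$ once $N_i$ is large enough.

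Choose the $N_i$ recursively. For $i\ge2$, the agents $h_1,\dots,h_{i-1}$ and their leaves form a finite Markov chain in the modified process. In this chain, unanimity on $b$ is absorbing. It is also reachable from every configuration, since $b$ can spread from $h_i$ one agent at a time. Choose $n_i\ge i$ so that it is reached by stage $n_i$ with probability at least $1-c/2$. Then choose $N_i$ large enough for $n_i$. We obtain $e_{n_i}(h_1)\ge c/2$ for every $i\ge2$. ∎

**Proof of Theorem 4:** Fix an optimal action $a^*$. In the epoch for $a$, call an agent a seed if her coin selects $a$ in part 1, and her pre-drawn outcomes and coins would pass all $\ell_j$ steps of a trial. Agents are seeds independently of one another and of the past, each with probability $q_j\mu_a^{\ell_j}$. A seed plays $a$ when part 3 begins. Note that $(\mu^*)^{\ell_j}=j^{-o(1)}$.

*Infinite networks.* Let $\bar e=\sup_ge_n(g)$. Part 1 raises $\bar e$ by at most $q_j$. A step of part 2 at most doubles it, since a new mistake must be copied from a uniformly chosen neighbor. By Lemma 1, part 3 does not raise it.

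For large $j$, part 3 of the epoch for $a^*$ has a $(1/j)$-seeded start and lasts $2^j$ steps. Proposition 1 with $k=1$ gives $\bar e\le2^{-j}$ at its end. Throughout the following $K$ epochs, therefore,
$$\bar e\le2^{K\ell_{j+1}}(2^{-j}+Kq_j),$$
and this tends to zero.

*Finite networks.* Under PI, unanimity is absorbing. Forced keeping and copying provide a constant $c=c(N)>0$ such that any given action now being played becomes unanimous within $N$ steps with probability at least $c$.

Call the network *correct* if it is unanimous on an optimal action. From any configuration, the epoch for $a^*$ ends with a correct network with probability at least
$$\gamma_j=c\,q_j(\mu^*)^{\ell_j}.$$

Suppose that the network is correct at the start of the epoch for $a$. If $a$ is optimal, then only optimal actions are played, and the network is again correct provided that part 3 reaches unanimity. Suppose that $a$ is suboptimal. If nobody switches, the network stays correct. If exactly one agent switches and she is not a seed, then at her first failure she copies a neighbor, which restores unanimity. This step uses $N\ge2$. In all cases, the epoch ends with an incorrect network with probability at most
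$$\lambda_j=Nq_j(\mu^*-\Delta)^{\ell_j}+N^2q_j^2+(1-c)^{\lfloor2^j/N\rfloor}.$$

Let $x_j$ be the probability that the network is not correct at the start of round $j$. Then
$$x_{j+1}\le(1-\gamma_j)x_j+K\lambda_j .$$
We have $\sum\gamma_j=\infty$ and $\lambda_j/\gamma_j\to0$. For any $\delta>0$, it follows that eventually $x_{j+1}-\delta\le(1-\gamma_j)(x_j-\delta)$, whence $\limsup x_j\le\delta$. So $x_j\to0$. At every stage of round $j$, the probability of a mistake is at most $x_j+KNq_j$, which tends to zero. ∎

**Proof of Theorem 5:** For sequences of length at least two, apply Propositions 2 and 3. Now suppose that an automaton of either type were IC. Running it while ignoring all neighbors would give a UC automaton of the same type. Two copies of that automaton would be GUC, which is impossible. So no such automaton is IC, and hence none is UC or forms a GUC sequence of length one. ∎

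**Proof of Theorem 6:** We use a change of measure in the manner of Lai and Robbins (1985). Let $b$ be suboptimal in $\omega$, and let $F$ be the event that neither $g$ nor any neighbor plays $b$ after stage $n$. Suppose that $F$ has positive probability.

By Fubini's theorem, we can fix values of all the pre-drawn outcomes of agents at distance at least two from $g$ so that $F$ retains positive probability. Modify every strategy except $g$'s so that it uses these fixed values in place of those agents' real outcomes. Since $g$ sees none of those outcomes, play in the modified network depends on the state only through the outcomes of $g$ and her neighbors.

There, $F$ is determined by the coins, the pre-drawn outcomes of actions other than $b$, and finitely many pre-drawn outcomes of $b$. Let $\omega'$ differ from $\omega$ only in giving $b$ a success probability in $(\mu^*,1)$. Then $F$ has positive probability in $\omega'$ too, although $b$ is now the only optimal action. So $g$'s strategy is not UC, a contradiction. Hence $F$ has probability zero for every $n$. ∎
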